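\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,natbib,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tH}{\tilde{H}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{Zeroth-Order Optimization with Arbitrary Hessian Structure:\\ Curvature Costs Its Description Length}
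\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hessian-aware zeroth-order method needs a spectral approximation of the Hessian, and it must pay for this approximation in function values. Near-optimal bounds on the cost have been known only for particular structures, such as low rank. We prove a bound for every structure. If a class of $d\times d$ Hessians has a sufficiently fine spectral cover of size $e^h$, then $\tO(d+h)$ function values give a constant-factor spectral approximation of any of its members. Lower bounds show that both terms are needed. As a consequence, if the Hessian of a $\tau$-strongly convex function stays within spectral distance $\lambda$ of an unknown member of an arbitrary family of $e^h$ matrices, then $\tO\big(h+d\sqrt{1+\lambda/\tau}\,\log(1/\epsilon)\big)$ function values suffice to minimize it. The condition number enters only through logarithms. The main tool is an entropy inequality for mixtures of centered Gaussians, proved by optimal transport. The results concern query complexity; the algorithm is not computationally efficient.
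\end{abstract}

\tableofcontents

\section{Introduction}

We study the problem
\begin{equation}\label{eq:prob}
\min_{x\in\cX} f(x),
\end{equation}
where $\cX\subseteq\RR^d$ is closed and convex, $\tau I\preceq\nabla^2f\preceq LI$, and an algorithm sees only values of $f$. Accelerated methods with estimated gradients use about $d\sqrt{L/\tau}\,\log(1/\epsilon)$ values \citep{NS17}.

Motivated by black-box adversarial attacks, \citet{Ye18} showed how to replace the ratio $L/\tau$ in a zeroth-order convergence rate by a number $B$, given a matrix $\tH$ such that
\begin{equation}\label{eq:approx}
\nabla^2f(x)\preceq\tH\preceq B\,\nabla^2f(x).
\end{equation}
The difficulty is to obtain $\tH$, because reading the whole Hessian costs order $d^2$ values. They proved a guarantee for one structure: a matrix of rank $k$ plus a perturbation of small spectral norm can be approximated with $\tO(dk)$ values by the power method. They also proposed other structured approximations as heuristics. This leaves a general question. \emph{Which structures make the Hessian cheap to approximate, and how cheap?}

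We answer this question for all structures at once. Let $\cA$ be any class of Hessians. Let $h$ be the logarithm of the number of matrices needed to approximate every member of $\cA$ spectrally, within a factor $1+\Theta(1/\log d)$. We show that \eqref{eq:approx} can be achieved with $B=2$ using
\[
\tO(d+h)
\]
function values. The class need not be linear or convex, and need not have an algebraic description.

For optimization, suppose that $\norm{\nabla^2f(x)-F}\le\lambda$ for all $x\in\cX$, where $F$ is an unknown member of a known family of $e^h$ matrices. We solve \eqref{eq:prob} from any starting point with query complexity
\begin{equation}\label{eq:headline}
\tO\left(h+d\sqrt{1+\lambda/\tau}\,\log\frac1\epsilon\right).
\end{equation}
Up to logarithms, the second term is what an accelerated method would spend if it were told $F$. The price of not knowing $F$ is its description length, paid once. For example, $F$ may be the inverse of a matrix with $O(d)$ nonzero entries in unknown positions, or a diagonal matrix conjugated by $O(d\log d)$ unknown plane rotations. In both cases $h=\tO(d)$.

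Two natural approaches fall short of these bounds. Random sketching selects a good candidate in the Frobenius norm with $O(h)$ queries, but the spectral error of that candidate is only bounded by $O(\lambda\sqrt d)$. The power method finds a direction in which a candidate is wrong, but this costs order $d$ queries and may reveal only a few bits. Our proof rests on a dichotomy for \emph{random} directions of error. Either such a direction is informative enough to pay for itself, or the relevant uncertainty lies in a known subspace of much smaller dimension, where the power method is cheaper.

\subsection{Main Contribution}

\begin{enumerate}[(i)]
\item We bound the number of function values needed to approximate a Hessian from an arbitrary class, in terms of the entropy of the class at any scale (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\item We prove that, for every class, its entropy at a coarser scale is a lower bound up to a logarithm, once tiny perturbations are allowed. We also show that the additive term $d$ cannot be removed (Theorem~\ref{thm:lower}).
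\item We derive local and global guarantees for \eqref{eq:prob}, including \eqref{eq:headline} (Theorems~\ref{thm:local} and~\ref{thm:global}).
\item We prove an entropy inequality for Gaussian covariance mixtures (Lemma~\ref{lem:ot}). It converts uncertainty about a covariance matrix into progress from a single sample, with no loss in the dimension.
\end{enumerate}

\subsection{Related Work}

Gaussian search directions were analyzed by \citet{NS17}, and adapting their covariance is the idea behind \texttt{CMA-ES} \citep{HO01}. Our starting point is the Hessian-aware method of \citet{Ye18}. \citet{Ye25} combine a given approximate Hessian with sketching, and \citet{Yue23} obtain rates that depend on the decay of the Hessian spectrum. We assume nothing about the spectrum beyond its range. Lower bounds for exact function values on unstructured classes were proved by \citet{Ker26} and \citet{Wu26}.

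Hessian recovery from function values has been studied for sparse matrices \citep{BSV12} and low-rank matrices \citep{WWY24}. Two works on general families are closest to ours. \citet{Ams25} study approximation in the \emph{Frobenius} norm from any family of size $e^h$. They show that order $h$ vector-matrix-vector queries, or about $\sqrt h$ matrix-vector products, are sufficient and in general necessary. A Frobenius guarantee does not give \eqref{eq:approx}, and $\sqrt h$ full Hessian-vector products cost order $d\sqrt h$ function values. \citet{Jam23} recover spectral approximations from the cone spanned by a known dictionary, with a number of matrix-vector products that is polylogarithmic in the size of the dictionary. Their algorithms are efficient and handle large multiplicative misspecification better than ours. Applied to a general family of size $e^h$, however, their bound becomes $d\cdot\mathrm{poly}(h)$ values. To our knowledge, no bound nearly linear in $d+h$ was known for spectral approximation.

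Several of our tools are borrowed. Like \citet{Jam23}, we use matrix multiplicative weights \citep{AK07} and a homotopy in a diagonal shift. Sampling until a posterior decouples is in the spirit of the pinning lemmas of \citet{Mon08} and \citet{RT12}. Charging cost to information and then applying a minimax theorem follows \citet{RV16} and \citet{BDKP15}. Lemma~\ref{lem:ot} uses the transport method of \citet{CE02}. It is a Gaussian relative of the determinant inequalities of \citet{Ser18}, and it can be read as an entropy bound in terms of a Stein kernel; see \citet{LNP15} for other such bounds. The proof of Theorem~\ref{thm:lower}(ii) adapts the adaptive sensing argument of \citet{ACD13}.

\vspace{.1in}
\noindent\textbf{Organization.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:learn} gives the Hessian approximation method and the upper and lower bounds on its cost. Section~\ref{sec:opt} applies it to optimization, Section~\ref{sec:examples} treats specific structures, and Section~\ref{sec:conclusion} lists what remains open. The appendix contains the proofs, in the order of the statements.

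\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_1$ for the spectral, Frobenius and trace norms. We put $\ip{A,B}=\tr(A^\top B)$ and $\norm{x}_M^2=x^\top Mx$. The block-diagonal matrix with blocks $A$ and $B$ is $A\oplus B$. Logarithms are natural unless a base is shown. The symbol $\Ent$ denotes Shannon entropy for discrete variables and differential entropy for continuous ones. Throughout, $d\ge4$, $K=L/\tau$, and $\delta\in(0,1/2]$ is a failure probability. The notation $\tO$ hides absolute powers of $\log(dK/\delta)$.

\subsection{Smoothness and Queries}
We assume that $f:\RR^d\to\RR$ satisfies
\begin{equation}\label{eq:assume}
\tau I\preceq\nabla^2f(x)\preceq LI,\qquad \norm{\nabla^2f(x)-\nabla^2f(y)}\le\gamma\norm{x-y},
\end{equation}
with known positive $\tau,L,\gamma$. Function values are exact, and computation between queries is free.

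A \emph{quadratic query} to a symmetric matrix $A$ returns $v^\top Av$ for a chosen vector $v$. It is \emph{$\zeta$-accurate} if its error is at most $\zeta\norm{v}^2$. For a unit vector $v$,
\[
\left|\frac{f(x+\mu v)+f(x-\mu v)-2f(x)}{\mu^2}-v^\top\nabla^2f(x)v\right|\le\frac{\gamma\mu}{3}.
\]
So, for every $\zeta>0$, three function values give a $\zeta$-accurate quadratic query to $\nabla^2f(x)$. Likewise, $d+1$ values give the gradient with error at most $L\mu\sqrt d/2$.

\subsection{Spectral Entropy}
A \emph{class} is a nonempty set $\cA$ of symmetric matrices with $\tau I\preceq A\preceq LI$. For $\kappa\ge1$, a \emph{$\kappa$-cover} of $\cA$ is a finite set $\cP$ of positive definite matrices such that every $A\in\cA$ satisfies
\begin{equation}\label{eq:cover}
P\preceq A\preceq\kappa P\qquad\text{for some }P\in\cP.
\end{equation}
The \emph{spectral entropy} $h_\kappa(\cA)$ is the least value of $\log|\cP|$ over all $\kappa$-covers. We abbreviate
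\[
h_*(\cA)=h_{1+1/(8\lceil\log d\rceil)}(\cA).
\]
A matrix $\tH$ is a \emph{$B$-approximation} of $A$ if $A\preceq\tH\preceq BA$. Such a matrix satisfies the approximation condition of \citet{Ye18} with $\rho=1/B$.

\section{Learning the Hessian from Function Values}\label{sec:learn}

Fix a class $\cA$, a $\kappa$-cover $\cP$ with $\log|\cP|=h$, an integer $r\ge1$ and a number $\nu\in(0,1]$. To each $A\in\cA$ assign one $P=P(A)$ that satisfies \eqref{eq:cover}. We use the parameters
\begin{equation}\label{eq:param}
\begin{gathered}
\Lambda=2r\kappa^{2r},\quad \eta=\frac{\nu}{24\Lambda},\quad \alpha=\frac{\eta}{\Lambda^2},\quad \beta=\frac{\eta}{4\Lambda},\quad J=\lceil\log_2K\rceil+1,\\
N=\left\lceil\frac{\log(4dJ/\delta)}{\alpha\eta}\right\rceil,\quad \omega=2Nd^{1/r},\quad R=\alpha N\Lambda,\quad \xi_0=0,\quad \xi_j=\kappa\xi_{j-1}+3\eta.
\end{gathered}
\end{equation}
We first describe the method in an idealized game. Section~\ref{sec:query} removes each of the idealizations.

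\paragraph{The prior.} The matrix $A$ is drawn from a known distribution on a finite subset of $\cA$. The entropy of $P$ is then at most $h$, although the entropy of $A$ may be arbitrarily large.

\paragraph{Probes.} A \emph{probe of width $n\in\{1,\dots,d\}$} is specified by a matrix $U\in\RR^{d\times n}$, scalars $a_\pm$, symmetric matrices $E_\pm$ and a number $\sigma>0$. It has price $n$ and returns a fresh sample
\[
y\sim N\big(0,\ e^{S}+\sigma^2I_{2n}\big),\qquad S=(a_+U^\top AU+E_+)\oplus(a_-U^\top AU+E_-).
\]
It is \emph{legal} for $A$ if $\norm{U}^2\le1/\tau$, $|a_\pm|\le R$, $\sigma^2\ge e^{-R}$ and $\norm{S}\le R$. A probe plays the role of a randomly started power iteration inside an $n$-dimensional subspace.

\paragraph{The referee.} The core routine is Algorithm~\ref{alg:fit}. A call $\texttt{Fit}(U,\theta,j)$ estimates $X=U^\top(A+\theta I)U$. Its output $\hat X$ is \emph{accurate} if
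\begin{equation}\label{eq:accurate}
X-\xi_jI\preceq\hat X\preceq\kappa^{2j}X+\xi_jI.
\end{equation}
A referee who knows $A$ stops the game as soon as any call returns an inaccurate output. The \emph{history} consists of all probe answers and all verdicts of the referee so far. We write $\EE'$ for expectation under the posterior given the current history.

\medskip
For a random pair $(P,\Sigma)$ that takes finitely many values, with $\Sigma\succ0$, define the \emph{gap}
\[
\Gamma(\Sigma;P)=\log\det\EE\Sigma-\EE\log\det\EE[\Sigma\mid P]\ \ge 0.
\]
It measures how much knowing $P$ would change our estimate of $\Sigma$.

Each round of \texttt{Fit} forms a matrix $W$ that puts weight on the directions in which the earlier estimates are wrong. The round draws such directions until the gap is small. It then recurses on a subspace whose dimension is smaller by the factor $\omega$, and uses a posterior mean for the rest of the matrix. The matrices $X$, $Y$, $W$ and $\Sigma$ are known functions of the unknown $A$; the algorithm computes only posterior expectations of them. Algorithm~\ref{alg:learn} calls \texttt{Fit} along a decreasing sequence of shifts.

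\begin{algorithm}[tb]
\caption{$\texttt{Fit}(U,\theta,j)$ with $U\in\RR^{d\times n}$}\label{alg:fit}
\begin{small}
\begin{algorithmic}[1]
\STATE If $n=0$, return the empty matrix.
\STATE Write $X=U^\top(A+\theta I)U$, \ $Y=U^\top(P+\theta I)U$, \ $b=\kappa^{2j-1}$ \ and \ $m=\lfloor n/\omega\rfloor$.
\FOR{$t=1,\dots,N$}
\STATE Write $W=W^+\oplus W^-=\exp\big(\alpha\sum_{s<t}C_s\big)$, where $C_s=(X-Z_s)\oplus(Z_s-\kappa^{2j}X)$.
\STATE Set $\sigma^2=\EE'[\tr W]/(2n)$ and write $\Sigma=\Sigma^+\oplus\Sigma^-=W+\sigma^2I_{2n}$.
\WHILE{$\Gamma(\Sigma;P)>\beta^2(m+1)$ under the current posterior}
\STATE Probe $y\sim N(0,\Sigma)$ and update the posterior.
\ENDWHILE
\STATE Let $V\in\RR^{n\times m}$ hold orthonormal eigenvectors for the $m$ largest eigenvalues of $\EE'[\Sigma^++\Sigma^-]$.
\STATE Set $\Pi=VV^\top$ and $\bar G=\EE'[Y-\Pi Y\Pi]$.
\STATE Call $\hat X'=\texttt{Fit}(UV,\theta,j-1)$ and set $Z_t=\kappa\big(V\hat X'V^\top+\frac{1+b}{2}\bar G\big)$.
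\ENDFOR
\STATE {\bf Return:} $\hat X=\frac1N\sum_{t=1}^NZ_t$.
\end{algorithmic}
\end{small}
\end{algorithm}

\begin{algorithm}[tb]
\caption{Hessian approximation under a prior}\label{alg:learn}
\begin{small}
\begin{algorithmic}[1]
\STATE Set $M_0=2LI$, \ $\theta_i=2^{-i}L$ for $0\le i<J$, \ and $\theta_J=0$.
\FOR{$i=1,\dots,J$}
\STATE Call $\hat X=\texttt{Fit}(M_{i-1}^{-1/2},\theta_i,r)$ and set $M_i=M_{i-1}^{1/2}(\hat X+\xi_rI)M_{i-1}^{1/2}$.
\ENDFOR
\STATE {\bf Return:} $M_J$.
\end{algorithmic}
\end{small}
\end{algorithm}

\subsection{Properties of Gaussian Mixtures}\label{sec:mixtures}

The analysis uses three facts. The first says that a sample has large entropy unless it shrinks the posterior mean of its own covariance.

\begin{lemma}\label{lem:ot}
Let $\Sigma$ be a random positive definite $n\times n$ matrix that takes finitely many values, and let $y\sim N(0,\Sigma)$ given $\Sigma$. Then
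\[
\Ent(y)\ge\frac n2\log(2\pi e)+\EE\log\det\EE[\Sigma\mid y]-\frac12\log\det\EE\Sigma.
\]
\end{lemma}

The second bounds the number of samples needed to close the gap. The bound involves the entropy of $P$, and not that of $\Sigma$.

\begin{lemma}\label{lem:pin}
Let $(P,\Sigma)$ take finitely many values, where $\Sigma$ is $n\times n$, $\Sigma\succeq\sigma^2I\succ0$ and $\EE\tr\Sigma\le2n\sigma^2$. Given $(P,\Sigma)$, let $y_1,y_2,\dots$ be independent samples from $N(0,\Sigma)$. For $g>0$, let $T$ be the first $t\ge0$ at which $\Gamma(\Sigma;P)\le g$ under the posterior given $y_1,\dots,y_t$. Then
\[
\EE T\le\frac2g\Big(\Ent(P)-\Ent(P\mid y_1,\dots,y_T)+n\log2\Big).
\]
\end{lemma}

The third says that, when the gap is small, $P$ affects the mean of $\Sigma$ essentially only on the top eigenspace of $\EE\Sigma$.

\begin{lemma}\label{lem:decouple}
Let $(P,\Sigma)$ take finitely many values, with $\Sigma\succ0$. Put $\bar\Sigma=\EE\Sigma$ and $\Sigma_P=\EE[\Sigma\mid P]$. For every orthogonal projector $\Theta$,
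\[
\EE\norm{(\Sigma_P-\bar\Sigma)\Theta}_1\le2\sqrt{\Gamma(\Sigma;P)\cdot\tr\bar\Sigma\cdot\norm{\Theta\bar\Sigma\Theta}}.
\]
\end{lemma}

\subsection{Query Complexity Analysis}\label{sec:query}

These facts give the following guarantee in the idealized game.

\begin{lemma}\label{lem:bayes}
For every finitely supported prior on $\cA$, the referee stops Algorithm~\ref{alg:learn} with probability at most $\delta$. All probes made before the game ends are legal, and their expected total price is at most
\[
Q_0=2\omega\beta^{-2}(h+4dJN).
\]
If the game is not stopped, then $A\preceq M_J\preceq(1+\nu/2)\kappa^{2r}A$.
\end{lemma}

A probe can be replaced by a number of quadratic queries proportional to its width.

\begin{lemma}\label{lem:simulate}
For every $\varepsilon\in(0,1)$ there is a $\zeta_0=\zeta_0(\varepsilon,d,\tau,R)>0$ with the following property. Any legal probe of width $n$ can be simulated, within total variation distance $\varepsilon$, by $4n\lceil4R+\log(2d/\varepsilon)\rceil$ quadratic queries that are $\zeta_0$-accurate.
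\end{lemma}

A minimax argument then removes the prior and the referee. The resulting theorem holds for every matrix in the class.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. For every class $\cA$, every $\kappa>1$, every integer $r\ge1$ and every $\nu\in(0,1]$, there are a $\zeta>0$ and a randomized algorithm that uses $\zeta$-accurate quadratic queries. For every $A\in\cA$, it returns with probability at least $1-\delta$ a matrix $\tH$ such that
\[
A\preceq\tH\preceq(1+\nu)\kappa^{2r}A,
\]
and its expected number of queries is at most
\[
\big(d+h_\kappa(\cA)\big)\cdot d^{1/r}\cdot\left(\frac{2r\kappa^r}{\nu}\log\frac{dK}{\delta}\right)^{C}.
\]
\end{theorem}

Three choices of parameters are useful. They correspond to exact structure, to structure up to an additive error, and to structure up to a multiplicative error.

\begin{corollary}\label{cor:main}
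Let $A$ belong to a known class $\cA$. Each of the following can be done with probability at least $1-\delta$ and with the stated expected number of queries.
\begin{enumerate}[(i)]
\item A $2$-approximation of $A$ can be found with $\tO(d+h_*(\cA))$ queries.
\item Suppose that every member of $\cA$ is within spectral distance $\lambda$ of a known finite set $\cF$ of symmetric matrices. Put $\lambda'=8\lceil\log d\rceil\lambda$. Then $\tO(d+\log|\cF|)$ queries give a matrix $\tH$ with
\[
A+\lambda'I\preceq\tH\preceq4(A+\lambda'I).
\]
\item For $2\le\kappa\le d$, an $e^{O(\sqrt{\log\kappa\log d})}$-approximation of $A$ can be found with
\[
\tO\big(d+h_\kappa(\cA)\big)\cdot e^{O(\sqrt{\log\kappa\log d})}
\]
queries. Both exponential factors are $d^{o(1)}$ when $\kappa=d^{o(1)}$.
\end{enumerate}
\end{corollary}

\subsection{Lower Bounds}\label{sec:lower}

One exact real number can identify any member of a finite class. A lower bound that applies to every class must therefore allow a small perturbation. Put
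\[
\cA^+=\{A+E:\ A\in\cA,\ 0\preceq E\preceq(\tau/d)I\}.
\]
This hardly affects the upper bound, since a $\kappa$-cover of $\cA$ is a $(1+1/d)\kappa$-cover of $\cA^+$. Values of $f(x)=\frac12x^\top Ax$ are exact quadratic queries, so the next theorem also applies to function values.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all $B\ge1$. Consider randomized algorithms that, on every input from a given set, make at most $Q$ exact quadratic queries in expectation and return a $B$-approximation with probability at least $3/4$.
\begin{enumerate}[(i)]
\item For every class $\cA$, any such algorithm for $\cA^+$ has $Q\ge c\,\big(h_{4B^2}(\cA)-2\big)/\log(dK)$.
\item There is a class with $K=2B+2$ and $h_2(\cA)\le\log d$ for which any such algorithm has $Q\ge c\,d/(B^2\log d)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The upper and lower bounds involve the entropy at two different scales. These can coincide. For $k\le d/2$ there are $e^{\Omega(dk)}$ projectors of rank $k$ at pairwise spectral distance $\Omega(1)$ \citep{Sza82}. For two of them, $\Pi$ and $\Pi'$, some unit vector $v\in\ker\Pi'$ has $\norm{\Pi v}=\Omega(1)$. Hence, for a suitable $a=O(B^2)$, no two of the matrices $I+a\Pi$ share an element of a $4B^2$-cover. Every nonempty subset $\cA$ of these matrices has $h_{4B^2}(\cA)=h_*(\cA)=\log|\cA|$. So the linear dependence on $h$ is optimal up to logarithms for all $h$ up to order $d^2$.
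\end{remark}

\section{Hessian-Aware Zeroth-Order Optimization}\label{sec:opt}

Let $f$ satisfy \eqref{eq:assume} and let $x^\star$ solve \eqref{eq:prob}. We are given $x_0\in\cX$, a bound $D\ge\norm{x_0-x^\star}$ and an accuracy $\epsilon\in(0,D/2]$. An \emph{$\epsilon$-solution} is a point of $\cX$ within distance $\epsilon$ of $x^\star$. Once a preconditioner is available, we use a standard accelerated method.

\begin{lemma}\label{lem:agd}
Let $\cC$ be a nonempty closed convex subset of a ball of radius $\varrho$, and let $M$ be a known matrix with $M/\chi\preceq\nabla^2f\preceq M$ on $\cC$. For $0<\epsilon'\le\varrho$, a point of $\cC$ within distance $\epsilon'$ of the minimizer of $f$ on $\cC$ can be found with $O\big(d\sqrt\chi\log(2\chi K\varrho/\epsilon')\big)$ function values.
\end{lemma}

\subsection{Local Convergence}

In the first result the Hessian may move freely within the class. Near the solution one approximation is enough. Farther away, it is refreshed from time to time.

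\begin{theorem}\label{thm:local}
Suppose that $\nabla^2f(x)\in\cA$ for all $x\in\cX$, and put $T=\lceil8\gamma^2D^2/\tau^2\rceil$. Suppose that, at any point of $\cX$, $Q$ function values in expectation give a $B$-approximation of the Hessian with probability at least $1-\delta/T$. Then an $\epsilon$-solution can be found with probability at least $1-\delta$ using
\[
O\left(TQ+Td\sqrt B\log(2BKT)+d\sqrt B\log\frac D\epsilon\right)
\]
function values in expectation. In particular, if $D\le\tau/(3\gamma)$, then it is enough that $\nabla^2f(x_0)\in\cA$, and the query complexity is
\[
\tO\big(d+h_*(\cA)\big)+O\left(d\log\frac D\epsilon\right).
\]
\end{theorem}

\subsection{Global Convergence}

When one structured matrix describes the Hessian throughout $\cX$, the query complexity does not depend on $\gamma$.

\begin{theorem}\label{thm:global}
Let $\cF$ be any known finite set of symmetric matrices, and put $h=\log|\cF|$. In each case below, an $\epsilon$-solution can be found with probability at least $1-\delta$ and with the stated expected number of function values.
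\begin{enumerate}[(i)]
\item Let $\lambda\in[0,L]$ be known. If some $F\in\cF$ satisfies $\norm{\nabla^2f(x)-F}\le\lambda$ for all $x\in\cX$, the number is
\[
\tO\left(h+d\sqrt{1+\lambda/\tau}\,\log\frac D\epsilon\right).
\]
\item Let $\kappa\in[2,d]$ be known. If some $F\in\cF$ satisfies $F\preceq\nabla^2f(x)\preceq\kappa F$ for all $x\in\cX$, the number is
\[
\tO\left(h+d\log\frac D\epsilon\right)\cdot e^{O(\sqrt{\log\kappa\log d})}.
\]
\end{enumerate}
\end{theorem}

\section{Structured Hessian Classes}\label{sec:examples}

To apply these results to a structure, one only has to count.

\begin{proposition}\label{prop:examples}
Let $1\le k\le d$ and $d\le s\le d^2$. Let $\cA$ consist of all matrices $A$ with $\tau I\preceq A\preceq LI$ that have one fixed form from the list below. Then $h_*(\cA)=\tO(p)$.
\begin{enumerate}[(i)]
\item A nonnegative diagonal matrix plus a positive semi-definite matrix of rank at most $k$; here $p=dk$.
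\item A matrix with at most $s$ nonzero entries in unknown positions, or the inverse of such a matrix; here $p=s$.
\item A sum of $k$ Kronecker products of two $\sqrt d\times\sqrt d$ matrices, when $d$ is a square; here $p=dk$.
\item A diagonal matrix conjugated by a product of $s$ rotations in unknown coordinate planes; here $p=s$.
\item A sum of any number of positive semi-definite matrices, each supported on an unknown $k\times k$ principal submatrix; here $p=dk$.
\end{enumerate}
In cases (i)--(iv), $\cA$ also has a $\tau$-net $\cF$ in the spectral norm with $\log|\cF|=\tO(p)$.
\end{proposition}

Case (i) contains the setting of \citet{Ye18}. A Hessian whose $(k+1)$-th largest eigenvalue is at most $\lambda_{k+1}$ lies within distance $\lambda_{k+1}$ of this class. Corollary~\ref{cor:main}(ii) therefore recovers their power-method guarantee up to logarithms. It gives the same guarantee when low rank is replaced by any other structure.

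Case (v) contains the Hessians of partially separable functions \citep{GT82} with convex elements: $f=\sum_if_i$, where each $f_i$ is convex, twice differentiable, and depends on at most $k$ unknown coordinates. Already for $k=2$ these Hessians can be dense and have order $d^2$ free parameters. Their spectral entropy is nevertheless $\tO(dk)$.

\section{Conclusion}\label{sec:conclusion}

The number of function values needed to approximate a Hessian spectrally is governed by the dimension and by the spectral entropy of its class. For a structured Hessian with an additive perturbation, a zeroth-order method can perform as if it knew the structured part, up to logarithms and an additive cost equal to the description length of that part.

Three questions remain open. First, our algorithm is obtained from a minimax theorem and maintains posteriors over very large sets; we do not know which classes admit polynomial-time versions. Second, we do not know whether the factor $e^{O(\sqrt{\log\kappa\log d})}$ for multiplicative errors is necessary. Third, our lower bounds concern Hessian approximation. They do not show that minimization needs $h$ queries, and for some classes, such as well-conditioned ones, it does not.

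\appendix

\section{Proof of Section~\ref{sec:mixtures}}

\subsection{Facts from Optimal Transport}
We use the theorems of Brenier and McCann \citep[Theorems~2.12 and~4.8]{Vil03} in the following form. Let $y$ have an everywhere positive density $p$ on $\RR^n$ with finite second moment, and let $\varphi$ be the standard Gaussian density. Then there is a convex function $u:\RR^n\to\RR$ such that $\nabla u(y)\sim N(0,I)$ and
\begin{equation}\label{eq:MA}
p(y)=\varphi(\nabla u(y))\det\nabla^2u(y)\qquad\text{almost everywhere}.
\end{equation}
Here $\nabla^2u$ is the Alexandrov Hessian. It is the density of the absolutely continuous part of the distributional Hessian of $u$, whose singular part is positive semi-definite.

\subsection{Proof of Lemma~\ref{lem:ot}}
\begin{proof}
Replacing $y$ by $My$ and $\Sigma$ by $M\Sigma M^\top$, with $M$ invertible, adds $\log|\det M|$ to both sides. So we may assume that $\EE\Sigma=I$.

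Let $\Sigma$ equal $\Sigma_i$ with probability $\pi_i>0$, and let $\varphi_i$ be the density of $N(0,\Sigma_i)$. Then $y$ has density $p=\sum_i\pi_i\varphi_i$, and
\[
T(y):=\EE[\Sigma\mid y]=\frac{1}{p(y)}\sum_i\pi_i\varphi_i(y)\Sigma_i.
\]
Let $u$ be as in \eqref{eq:MA}. Then $\nabla^2u\succ0$ almost everywhere. Both $\log p(y)$ and $\log\varphi(\nabla u(y))$ are integrable, so
\begin{equation}\label{eq:entMA}
\EE\log\det\nabla^2u(y)=\frac n2\log(2\pi e)-\Ent(y).
\end{equation}

Take smooth, compactly supported functions $0\le\psi_k\le1$ with $\psi_k\to1$ pointwise and $\sup\norm{\nabla\psi_k}\to0$. We integrate by parts, drop the singular part of the Hessian, and use $\Sigma_i\nabla\varphi_i(y)=-y\varphi_i(y)$:
\[
\int\psi_k\varphi_i\tr(\Sigma_i\nabla^2u)\le-\int\ip{\Sigma_i\nabla(\psi_k\varphi_i),\nabla u}
=\int\psi_k\varphi_i\ip{y,\nabla u}-\int\varphi_i\ip{\Sigma_i\nabla\psi_k,\nabla u}.
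\]
The function $\nabla u$ is square integrable against $\varphi_i$, because $\varphi_i\le p/\pi_i$. Let $k\to\infty$, using Fatou's lemma on the left and dominated convergence on the right, and average over $i$. With the Cauchy--Schwarz inequality, this gives
\[
\EE\tr\big(T(y)\nabla^2u(y)\big)\le\EE\ip{y,\nabla u(y)}\le\sqrt{\EE\norm y^2\,\EE\norm{\nabla u(y)}^2}=n.
\]
For positive definite $T$ and $H$ we have $\log\det T+\log\det H\le\tr(TH)-n$. Hence
\[
\EE\log\det T(y)+\EE\log\det\nabla^2u(y)\le0.
\]
Together with \eqref{eq:entMA}, this is the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pin}}
\begin{proof}
Given $P$, the vector $y_1$ has covariance $\EE[\Sigma\mid P]$. Gaussians maximize entropy for a given covariance, so
\[
\Ent(y_1\mid P)\le\frac n2\log(2\pi e)+\frac12\EE\log\det\EE[\Sigma\mid P].
\]
Subtract this from the inequality of Lemma~\ref{lem:ot}. By the symmetry of mutual information,
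\begin{equation}\label{eq:onestep}
\Ent(P)-\Ent(P\mid y_1)\ge\frac12\Gamma(\Sigma;P)-\Big(\log\det\EE\Sigma-\EE\log\det\EE[\Sigma\mid y_1]\Big).
\end{equation}
Let $H_t$, $\bar\Sigma_t$ and $\Gamma_t$ be the entropy of $P$, the mean of $\Sigma$ and the gap under the posterior given $y_1,\dots,y_t$. Put $\Phi_t=H_t+\log\det\bar\Sigma_t$. Applying \eqref{eq:onestep} to this posterior gives
\[
\EE[\Phi_{t+1}\mid y_1,\dots,y_t]\le\Phi_t-\Gamma_t/2.
\]
Since $\Gamma_t>g$ for $t<T$, it follows that $\frac g2\EE\min(T,k)\le\Phi_0-\EE\Phi_{\min(T,k)}$ for every $k$. The process $\Phi_t$ is bounded. So $T$ is finite almost surely, and $\frac g2\EE T\le\Phi_0-\EE\Phi_T$.

Finally, $\log\det\bar\Sigma_0\le n\log(2\sigma^2)$ by the arithmetic-geometric mean inequality, while $\log\det\bar\Sigma_T\ge n\log\sigma^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:decouple}}
\begin{proof}
Put $F=\bar\Sigma^{1/2}$ and $\Omega=(F^{-1}\Sigma_PF^{-1})^{1/2}$, so that $\EE\Omega^2=I$. Since $\log s\le s-1$,
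\[
\Gamma(\Sigma;P)=\EE\tr(\Omega^2-I-2\log\Omega)\ge\EE\norm{\Omega-I}_F^2.
\]
We have $\Sigma_P-\bar\Sigma=F(\Omega+I)(\Omega-I)F$, and hence
\[
\norm{(\Sigma_P-\bar\Sigma)\Theta}_1\le\norm{F(\Omega+I)}_F\,\norm{\Omega-I}_F\,\norm{F\Theta}.
\]
Here $\EE\norm{F(\Omega+I)}_F^2\le2\EE\tr\Sigma_P+2\tr\bar\Sigma=4\tr\bar\Sigma$ and $\norm{F\Theta}^2=\norm{\Theta\bar\Sigma\Theta}$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{Proof of Section~\ref{sec:query}}

\subsection{Proof of Lemma~\ref{lem:bayes}}
\begin{proof}
\textbf{Step 1: the calls.}
A call at depth $i$ of the recursion has $j=r-i$ and width at most $d/\omega^i$. Since $\omega^r>d$, every call with $j=0$ has width zero, so the recursion ends. The tree of calls and their widths do not depend on the probe answers. Each of the $J$ stages has at most $N^i$ calls at depth $i$. As $\omega\ge2N$,
\begin{equation}\label{eq:widths}
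\sum_{\text{calls}}n\le J\sum_{i\ge0}\frac{N^id}{\omega^i}\le2dJ.
\end{equation}

\textbf{Step 2: invariants while the game continues.}
Put $A_i=A+\theta_iI$. Since $\theta_{J-1}\le\tau$, we have $A_i\preceq A_{i-1}\preceq2A_i$ for $1\le i\le J$. We claim that
\[
A_i\preceq M_i\preceq2\kappa^{2r}A_i.
\]
This holds for $i=0$. If it holds for $i-1$, then the top call of stage $i$ has $(4\kappa^{2r})^{-1}I\preceq X\preceq I$. An accurate output of that call satisfies
\[
X\preceq\hat X+\xi_rI\preceq\kappa^{2r}X+2\xi_rI\preceq(1+8\xi_r)\kappa^{2r}X.
\]
By \eqref{eq:param}, $\xi_r\le3r\kappa^{2r}\eta=\nu/16$. So $A_i\preceq M_i\preceq(1+\nu/2)\kappa^{2r}A_i$. This proves the claim and the last assertion of the lemma.

A recursive call multiplies $U$ by a matrix with orthonormal columns. Hence every call has
\[
\norm U^2\le1/\tau,\qquad 0\preceq Y\preceq X\preceq I,\qquad X\preceq\kappa Y.
\]
The matrix $G=Y-\Pi Y\Pi$ is a difference of two matrices between $0$ and $I$, so $\norm G\le1$ and $\|\bar G\|\le1$. Thus $\norm{Z_t}\le\kappa\|\hat X'\|+\kappa^{2j}$. By induction on $j$, both $\norm{Z_t}$ and $\|\hat X\|$ are at most $j\kappa^{2j}$. Therefore $\norm{C_t}\le\Lambda$. The exponent in the definition of $W$ then has norm at most $R$, the coefficients of $U^\top AU$ in it are at most $R$ in absolute value, and $\sigma^2\ge e^{-R}$. So every probe is legal.

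\medskip\textbf{Step 3: the price.}
The while loops occupy disjoint intervals of time and occur in a fixed order. Let $\mathcal H_k$ and $\mathcal H_k'$ be the histories at the start and the end of the $k$-th loop; the history is frozen if the game stops. Let $n_k$ and $m_k$ be the values of $n$ and $m$ in that loop.

Apply Lemma~\ref{lem:pin} conditionally on $\mathcal H_k$, in dimension $2n_k$ and with $g=\beta^2(m_k+1)$. Its trace condition holds by the choice of $\sigma$. The loop therefore ends almost surely. Since $n_k/(m_k+1)\le\omega$, its expected price is at most
\[
2\omega\beta^{-2}\big(\Ent(P\mid\mathcal H_k)-\Ent(P\mid\mathcal H_k')+2n_k\big).
\]
Conditioning does not increase entropy, so $\Ent(P\mid\mathcal H_{k+1})\le\Ent(P\mid\mathcal H_k')$. The entropy differences thus sum to at most $\Ent(P)\le h$. Each call has $N$ loops, so $\sum_kn_k\le2dJN$ by \eqref{eq:widths}. The expected total price is at most $Q_0$.

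\medskip\textbf{Step 4: one round.}
Consider round $t$ of a call with $n\ge1$. Let $\EE_0$ and $\EE_1$ be the posterior expectations at the start of the round and at the end of its while loop. In this step a bar denotes $\EE_1$. Put $\Psi_t=\tr W$ and
\[
\Delta_t=\ip{W^+,G}-b\ip{W^-,G}-\frac{1+b}{2}\ip{W^+-W^-,\bar G}.
\]
Then $|\Delta_t|\le2b\Psi_t$. We show that
\begin{equation}\label{eq:Delta}
\kappa\,\EE_0\Delta_t\le\eta\,\EE_0\Psi_t.
\end{equation}

Given the history at the end of the loop, $G$ is a function of $P$. Also $W-\bar W=\Sigma-\bar\Sigma$. With $\Sigma_P=\EE_1[\Sigma\mid P]$, we obtain
\begin{equation}\label{eq:split}
\EE_1\Delta_t=\EE_1\ip{\Sigma_P-\bar\Sigma,\ G\oplus(-bG)}+\frac{1-b}{2}\ip{\bar W^++\bar W^-,\bar G}.
\end{equation}
Put $\Pi^\perp=I-\Pi$. The matrix $\bar W^++\bar W^-=\bar\Sigma^++\bar\Sigma^--2\sigma^2I$ commutes with $\Pi$. Hence
\[
\ip{\bar W^++\bar W^-,\bar G}=\ip{\Pi^\perp(\bar W^++\bar W^-)\Pi^\perp,\bar Y}\ge0.
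\]
Since $b\ge1$, the last term of \eqref{eq:split} is at most zero.

For the first term, put $\Theta=\Pi^\perp\oplus\Pi^\perp$. The identity $G=Y\Pi^\perp+\Pi^\perp Y\Pi$ and the bound $\norm Y\le1$ give
\[
\ip{\Sigma_P-\bar\Sigma,\ G\oplus(-bG)}\le2b\norm{(\Sigma_P-\bar\Sigma)\Theta}_1.
\]
By the choice of $V$,
\[
\norm{\Theta\bar\Sigma\Theta}\le\norm{\Pi^\perp(\bar\Sigma^++\bar\Sigma^-)\Pi^\perp}\le\frac{\tr\bar\Sigma}{m+1}.
\]
At the end of the loop the gap is at most $\beta^2(m+1)$. Lemma~\ref{lem:decouple} now yields $\EE_1\Delta_t\le4b\beta\tr\bar\Sigma$. Finally, $\EE_0\tr\bar\Sigma=\EE_0\tr\Sigma=2\EE_0\Psi_t$ and $8\kappa b\beta\le4\Lambda\beta=\eta$. This proves \eqref{eq:Delta}.

Now suppose that the game survives the round. Then the recursive output $\hat X'$ is accurate. Since $Y\preceq X\preceq\kappa Y$, this implies
\[
\Pi Y\Pi-\xi_{j-1}I\preceq V\hat X'V^\top\preceq b\,\Pi Y\Pi+\xi_{j-1}I.
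\]
Using $\kappa^{2j}=\kappa b$ and $Y=\Pi Y\Pi+G$, we get
\begin{align*}
\ip{W,C_t}&\le\ip{W^+,\kappa Y-Z_t}+\ip{W^-,Z_t-\kappa bY}\\
&=\kappa\ip{W^+,\Pi Y\Pi-V\hat X'V^\top}+\kappa\ip{W^-,V\hat X'V^\top-b\,\Pi Y\Pi}+\kappa\Delta_t\\
&\le\kappa\xi_{j-1}\Psi_t+\kappa\Delta_t.
\end{align*}
We have $\norm{\alpha C_t}\le\alpha\Lambda\le1$ and $\alpha^2\Lambda^2=\alpha\eta$, so $e^{\alpha C_t}\preceq(1+\alpha\eta)I+\alpha C_t$. The Golden--Thompson inequality $\tr e^{S+S'}\le\tr(e^Se^{S'})$ gives
\begin{equation}\label{eq:GT}
\Psi_{t+1}:=\tr\exp\Big(\alpha\sum_{s\le t}C_s\Big)\le(1+\alpha\kappa\xi_{j-1}+\alpha\eta)\Psi_t+\alpha\kappa\Delta_t.
\end{equation}

\textbf{Step 5: the probability of stopping.}
Fix a call, and let $\mathcal E_t$ be the event that the game reaches its round $t$. Let $\mathcal E_{N+1}$ be the event that the game reaches its return statement. The right side of \eqref{eq:GT} is defined on all of $\mathcal E_t$, since the referee does not act during a while loop. It is nonnegative there, because $\alpha\kappa|\Delta_t|\le\alpha\Lambda\Psi_t\le\Psi_t$. So we may enlarge $\mathcal E_{t+1}$ to $\mathcal E_t$ when we take its expectation. With \eqref{eq:Delta},
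\[
\EE[\Psi_{t+1}\mathbf 1_{\mathcal E_{t+1}}]\le(1+\alpha\kappa\xi_{j-1}+2\alpha\eta)\,\EE[\Psi_t\mathbf 1_{\mathcal E_t}]\le e^{\alpha(\xi_j-\eta)}\,\EE[\Psi_t\mathbf 1_{\mathcal E_t}].
\]
As $\Psi_1=2n$, we obtain $\EE[\Psi_{N+1}\mathbf 1_{\mathcal E_{N+1}}]\le2ne^{\alpha N(\xi_j-\eta)}$.

If the output violates \eqref{eq:accurate}, then $\sum_{t\le N}C_t$ has an eigenvalue larger than $N\xi_j$, and so $\Psi_{N+1}>e^{\alpha N\xi_j}$. By Markov's inequality, the referee stops the game at this output with probability at most $2ne^{-\alpha N\eta}$. Summing over all calls with \eqref{eq:widths} gives at most $4dJe^{-\alpha N\eta}\le\delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:simulate}}
\begin{proof}
Write $q(w)=w^\top Aw$. For a unit vector $v\in\RR^n$,
\[
(U^\top AUv)_i=\tfrac14\big[q(U(e_i+v))-q(U(e_i-v))\big].
\]
With $\zeta_0$-accurate queries, the error in this entry is at most $\zeta_0/\tau$. By scaling, a product $Sv$ with $v\in\RR^{2n}$ costs $4n$ queries and has error at most $R\sqrt d\,\zeta_0\norm v/\tau$.

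Put $\ell=\lceil4R+\log(2d/\varepsilon)\rceil$. Draw $w\sim N(0,I_{2n})$ and evaluate $\sum_{k=0}^\ell(S/2)^kw/k!$ with $\ell$ approximate products. Call the result $\hat w$. Then draw a fresh $z\sim N(0,I_{2n})$ and return $\hat w+\sigma z$. The exact probe has the law of $e^{S/2}w+\sigma z$.

Since $\ell\ge4R$, the Taylor remainder has norm at most
\[
e^{R/2}\frac{(R/2)^{\ell+1}}{(\ell+1)!}\le e^{R/2}(e/8)^{\ell+1}\le e^{R/2-\ell}.
\]
For $\zeta_0\le1$, induction over the $\ell$ products shows that the query errors change $\hat w$ by at most $C'\zeta_0\norm w$, where $C'$ depends only on $d,\tau,R,\ell$.

Two Gaussians with covariance $\sigma^2I$ whose means are at distance $a$ have total variation distance at most $a/(2\sigma)$. Condition on $w$ and on the query answers, and then average. Since $\EE\norm w\le2d$ and $\sigma\ge e^{-R/2}$, the total variation distance is at most
\[
de^{R-\ell}+de^{R/2}C'\zeta_0.
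\]
The first term is at most $\varepsilon/2$, and so is the second when $\zeta_0$ is small enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Put $h=h_\kappa(\cA)$. If $h>d^2$, we read all entries of $A$ with $O(d^2)$ sufficiently accurate queries and add a small multiple of $I$. So assume that $h\le d^2$. We prove the result with failure probability $4\delta$, which suffices after rescaling $\delta$.

Take $\zeta_0$ from Lemma~\ref{lem:simulate} with $\varepsilon=\delta^2/Q_0$. Put $\zeta=\min\{\zeta_0/2,\nu\tau/6\}$, and let $\cN\subseteq\cA$ be a finite $\zeta$-net of $\cA$ in the spectral norm.

\medskip\textbf{Removing the referee.}
A \emph{strategy} is a deterministic measurable rule that, given the earlier probe answers, chooses a probe, returns a matrix, or gives up. A run on $A\in\cN$ is \emph{good} if all its probes are legal for $A$, its total price is at most $Q_0/\delta$, and it returns a $(1+\nu/2)\kappa^{2r}$-approximation of $A$. The \emph{loss} of a good run is its price divided by $Q_0$. The loss of any other run is $1/\delta$. Every loss lies in $[0,1/\delta]$.

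Fix a prior on $\cN$. While the game continues, every verdict of the referee is ``accurate''. So the moves of Algorithm~\ref{alg:learn} are functions of the probe answers alone. They define a strategy, which computes its posteriors as if all verdicts were favorable, and gives up if no matrix in the support of the prior is consistent with this. The strategy agrees with the idealized game until that game is stopped. Its loss is at most the price of the idealized game divided by $Q_0$, plus $1/\delta$ if that game is stopped. By Lemma~\ref{lem:bayes}, its expected loss under the prior is at most $2$.

\medskip\textbf{Removing the prior.}
Each strategy has a vector of expected losses in $\RR^{\cN}$. Suppose that the convex hull of these vectors misses the open convex set $\{z:\max_Az_A<3\}$. A separating hyperplane then gives a prior under which every strategy has expected loss at least $3$, a contradiction. So some finite mixture of strategies has expected loss below $3$ on every $A\in\cN$. Its run is good with probability at least $1-3\delta$.

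\medskip\textbf{Removing the probes.}
The algorithm draws a strategy from this mixture and simulates its probes as in Lemma~\ref{lem:simulate}. It gives up before the price would exceed $Q_0/\delta$. If the strategy returns a matrix $M\succ0$, the algorithm returns $\tH=M+\zeta I$. In all other cases it returns $LI$.

Let $A\in\cA$, and choose $A'\in\cN$ with $\norm{A-A'}\le\zeta$. Every $\zeta$-accurate query to $A$ is a $\zeta_0$-accurate query to $A'$. There are at most $Q_0/\delta$ probes. Hence, except with probability $\varepsilon Q_0/\delta=\delta$, the real run can be coupled to agree with an ideal run on $A'$ until the latter ends, makes an illegal probe or exceeds the budget.

It follows that the expected price of the real run is at most $3Q_0+\delta\cdot Q_0/\delta=4Q_0$. Also, with probability at least $1-4\delta$, we have $A'\preceq M\preceq(1+\nu/2)\kappa^{2r}A'$. In that case
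\[
A\preceq\tH\preceq(1+\nu/2)\kappa^{2r}A+3\kappa^{2r}\zeta I\preceq(1+\nu)\kappa^{2r}A.
\]

The expected number of queries is $O\big(Q_0(R+\log(dQ_0/\delta))\big)$. By \eqref{eq:param}, each of $J$, $N$, $R$, $\beta^{-1}$ and $\omega d^{-1/r}$ is bounded by an absolute power of $2r\kappa^r\nu^{-1}\log(dK/\delta)$. Since $h\le d^2$, so is $\log(dQ_0/\delta)$. This gives the stated bound.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}
\begin{proof}
For (i), take $r=\lceil\log d\rceil$, $\kappa=1+1/(8r)$ and $\nu=1/2$. Then $d^{1/r}\le e$ and $(1+\nu)\kappa^{2r}\le\frac32e^{1/4}<2$.

For (ii), take the same $r$ and consider the class of matrices $A'=A+\lambda'I$. Their spectra lie in an interval with ratio at most $K$, and a query to $A$ gives a query to $A'$. If $\norm{A-F}\le\lambda$, then $P=F+(\lambda'-\lambda)I$ satisfies
\[
\Big(1-\frac1{4r}\Big)A'\preceq A'-2\lambda I\preceq P\preceq A'.
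\]
So the shifted class has a $\kappa$-cover of size at most $|\cF|$, with $\kappa=(1-1/(4r))^{-1}$. Bernoulli's inequality gives $\kappa^{2r}\le2$. Apply Theorem~\ref{thm:main} with $\nu=1$.

For (iii), take $\nu=1$ and $r=\lceil\sqrt{\log d/\log\kappa}\,\rceil$. Then both $d^{1/r}$ and $\kappa^r$ are at most $e^{2\sqrt{\log\kappa\log d}}$.
\end{proof}

\section{Proof of Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Truncate the algorithm at $q=\lfloor8Q\rfloor$ queries. On every admissible input it still succeeds with probability at least $5/8$. In both parts we use a random input that is admissible with probability at least $15/16$. The overall success probability is then at least $9/16$, and we fix the internal randomness of the algorithm so that this remains true.

A query returns the linear measurement $\ip{vv^\top,\cdot}$ of the input. By Gram--Schmidt orthogonalization, after discarding redundant queries, the transcript is equivalent to at most $q$ adaptively chosen measurements $\ip{O_t,\cdot}$ with Frobenius-orthonormal matrices $O_t$. For a standard Gaussian vector, each such measurement is standard normal given the earlier ones.

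\medskip\textbf{Part (i).}
Let $\cN$ be a maximal subset of $\cA$ in which no two distinct members satisfy both $A\preceq2BA'$ and $A'\preceq2BA$. It is finite, because $\cA$ is bounded and its members are at least $\tau I$. By maximality, $\{A/(2B):A\in\cN\}$ is a $4B^2$-cover of $\cA$. Hence $\log|\cN|\ge h_{4B^2}(\cA)$.

Draw $A$ uniformly from $\cN$. Independently, let $G$ be a standard Gaussian vector in the space of symmetric matrices with the Frobenius inner product. The input is
\[
A+\frac{\tau}{2d}I+sG,\qquad s=\frac{\tau}{8d^2}.
\]
Since $\EE\norm G_F^2\le d^2$, we have $\norm{sG}\le\tau/(2d)$ with probability at least $15/16$. The input then lies in $\cA^+$, and between $A$ and $2A$. A $B$-approximation $\tH$ of it satisfies $A\preceq\tH\preceq2BA$, which determines $A$ within $\cN$.

After a known shift, the $t$-th measurement is $\ip{O_t,A}$ plus independent $N(0,s^2)$ noise, and $\ip{O_t,A}^2\le dL^2$. Given the past, it therefore carries at most $\frac12\log(1+64d^5K^2)$ nats about $A$. Fano's inequality gives
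\[
\frac q2\log(1+64d^5K^2)\ge\frac9{16}\log|\cN|-\log2,
\]
which proves (i).

\medskip\textbf{Part (ii).}
Let $\cA$ consist of the matrices $\operatorname{diag}(a+2Be_i)$ with $a\in[1,2]^d$ and $1\le i\le d$. The $d$ matrices $I+2Be_ie_i^\top$ form a $2$-cover. A $B$-approximation determines $i$, since its $i$-th diagonal entry exceeds $2B$ and the others do not.

Draw $i$ uniformly, and let $a=\frac32\mathbf 1+sz$ with $z\sim N(0,I_d)$ and $s^2=1/(8\log(32d))$. Then $a\in[1,2]^d$ with probability at least $15/16$. Here we orthonormalize within the diagonal matrices, so the measurements are unit vectors $o_t\in\RR^d$.

Let $\mathbb P_i$ be the law of the transcript given $i$, and let $\mathbb P_0$ be its law when the term $2Be_i$ is absent. The chain rule for relative entropy gives
\[
\frac1d\sum_{i=1}^d\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)=\frac{2B^2}{s^2d}\,\EE_{\mathbb P_0}\sum_t\norm{o_t}^2\le\frac{2B^2q}{s^2d}.
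\]
By Pinsker's and Jensen's inequalities, the probability of identifying $i$ is at most $1/d+\sqrt{B^2q/(s^2d)}$. This probability is at least $9/16$ and $d\ge4$, so $q\ge(5/16)^2s^2d/B^2$.
\end{proof}

\section{Proof of Section~\ref{sec:opt}}

\subsection{Proof of Lemma~\ref{lem:agd}}
\begin{proof}
Let $z$ minimize $f$ on $\cC$. In the norm $\norm\cdot_M$, the function $f$ is $1$-smooth and $1/\chi$-strongly convex on $\cC$.

We use the following result of \citet{dAs08} on Nesterov's accelerated method. Suppose that gradient estimates $g(x)$ satisfy $|\ip{g(x)-\nabla f(x),y-y'}|\le\varepsilon$ for all $x,y,y'\in\cC$. Then, started at $y_0\in\cC$ and using $k$ estimates at points of $\cC$, the method returns $y\in\cC$ with
\[
f(y)-f(z)\le\frac{2\norm{y_0-z}_M^2}{k^2}+3\varepsilon.
\]
For $k=\lceil4\sqrt\chi\,\rceil$, strong convexity gives $\norm{y-z}_M^2\le\frac14\norm{y_0-z}_M^2+6\chi\varepsilon$.

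We have $\tau I\preceq M\preceq\chi LI$. After $i$ restarts, therefore,
\[
\tau\norm{y-z}^2\le4^{1-i}\chi L\varrho^2+8\chi\varepsilon.
\]
Take $\varepsilon=\tau\epsilon'^2/(16\chi)$ and $i=O(\log(2\chi K\varrho/\epsilon'))$. Since $\cC$ is bounded, forward differences with a small enough radius provide each estimate from $d+1$ values.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}
\begin{proof}
Put $\varrho=\min\{D,\tau/(2\gamma)\}$. We run $T$ epochs. An epoch that starts at $x$ computes a $B$-approximation $\tH$ of $A=\nabla^2f(x)$. With probability at least $1-\delta$, all $T$ approximations are correct, and we assume this from now on.

Let $\cC$ be the set of points of $\cX$ within distance $\varrho$ of $x$. On $\cC$ we have $\frac12A\preceq\nabla^2f\preceq\frac32A$. So Lemma~\ref{lem:agd} applies with $M=\frac32\tH$ and $\chi=3B$. The epoch uses it to find a point $x^+$ within distance $\epsilon'$ of the minimizer $z$ of $f$ on $\cC$. We take $\epsilon'=\varrho^2/(6D)$ in the first $T-1$ epochs and $\epsilon'=\min\{\epsilon,\varrho\}$ in the last.

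If $\norm{x-x^\star}\le\varrho$, then $z=x^\star$ and $\norm{x^+-x^\star}\le\epsilon'\le\varrho$.

Otherwise $z\ne x^\star$, and moving from $z$ toward $x^\star$ decreases $f$ and stays in $\cX$. This move must leave the ball at once. Hence $\norm{z-x}=\varrho$ and $\ip{x-z,z-x^\star}\ge0$, which gives $\norm{z-x^\star}^2\le\norm{x-x^\star}^2-\varrho^2$. If this happens in one of the first $T-1$ epochs, and $\norm{x-x^\star}\le D$, then
\[
\norm{x^+-x^\star}^2\le\norm{z-x^\star}^2+2D\epsilon'+\epsilon'^2\le\norm{x-x^\star}^2-\varrho^2/2.
\]
In particular, all epochs start within distance $D$ of $x^\star$. Either $\varrho=D$ or $T\ge2D^2/\varrho^2$. In both cases the last epoch starts within distance $\varrho$ of $x^\star$ and returns an $\epsilon$-solution. The query bound follows from Lemma~\ref{lem:agd} and $D/\varrho\le\sqrt T$.

If $D\le\tau/(3\gamma)$, then $T=1$, and the last assertion follows from Corollary~\ref{cor:main}(i).
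\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}
\begin{proof}
Put $A=\nabla^2f(x_0)$, and let $\cC$ be the set of points of $\cX$ within distance $D$ of $x_0$. This set contains $x^\star$.

For (i), apply Corollary~\ref{cor:main}(ii) to the class of all matrices between $\tau I$ and $LI$ that are within distance $\lambda$ of $\cF$. On $\cC$ we have $\norm{\nabla^2f-A}\le2\lambda\le\lambda'$. Therefore
\[
\nabla^2f\preceq\tH\preceq4(\nabla^2f+2\lambda'I)\preceq4(1+2\lambda'/\tau)\,\nabla^2f.
\]
Apply Lemma~\ref{lem:agd} with $M=\tH$ and $\chi=4(1+2\lambda'/\tau)$.

For (ii), apply Corollary~\ref{cor:main}(iii) to the class of all matrices between $\tau I$ and $LI$ that lie between $F$ and $\kappa F$ for some $F\in\cF$. This class has $h_\kappa\le h$. We obtain a $B$-approximation $\tH$ of $A$ with $B=e^{O(\sqrt{\log\kappa\log d})}$. On $\cC$ we have $A/\kappa\preceq\nabla^2f\preceq\kappa A$. Apply Lemma~\ref{lem:agd} with $M=\kappa\tH$ and $\chi=\kappa^2B$, and note that $\kappa\le e^{\sqrt{\log\kappa\log d}}$.
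\end{proof}

\section{Proof of Section~\ref{sec:examples}}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Put $\varepsilon=1/(32\lceil\log d\rceil)$. If $A'\succeq\tau I$ and $\norm{A-A'}\le\varepsilon\tau$, then $(1-\varepsilon)A'\preceq A\preceq(1+\varepsilon)A'$. So an $\varepsilon\tau$-net inside a class gives a $\frac{1+\varepsilon}{1-\varepsilon}$-cover of the same size.

In cases (i)--(iv), the matrix $A/\tau$ is specified by one of $e^{O(p\log d)}$ discrete patterns and by $O(p)$ real parameters of magnitude $(dK)^{O(1)}$. For (iii), bounded factors come from the singular value decomposition of the rearrangement of $A$ that turns Kronecker products into rank-one matrices. For a fixed pattern, $A/\tau$ is a $(dK)^{O(1)}$-Lipschitz function of the parameters. For the inverses in (ii), this follows from $\norm{A-A'}\le L^2\norm{A^{-1}-A'^{-1}}$.

Divide the parameter box into cubes of side $\varepsilon(dK)^{-O(1)}$, and keep one member of $\cA$ from each cube that contains one. This gives an $\varepsilon\tau$-net of size $e^{O(p\log(dK))}$, and proves both assertions in these cases.

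In case (v), write $A=\sum_iv_iv_i^\top$, where each $v_i$ has at most $k$ nonzero entries. By the theorem of \citet{BSS12}, there are weights $w_i\ge0$, of which $O(d/\varepsilon^2)$ are nonzero, such that $A'=\sum_iw_iv_iv_i^\top$ satisfies $A\preceq A'\preceq(1+\varepsilon)A$. Each vector $\sqrt{w_i}\,v_i$ has squared norm at most $2L$. So the counting argument above gives an $\varepsilon\tau$-net of the matrices $A'$ of size $e^{O(dk\varepsilon^{-2}\log(dK))}$. After rescaling, this net is a $\kappa$-cover of $\cA$ with
\[
\kappa=\frac{(1+\varepsilon)^2}{1-\varepsilon}\le1+4\varepsilon=1+\frac1{8\lceil\log d\rceil}.\qedhere
\]
\end{proof}

\end{document}
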